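# THE CRITICAL STEPSIZE OF INERTIAL PROXIMAL AND CONTRACTION METHODS FOR MONOTONE VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal and contraction method of Abuchu, Ugwunnadi and Narain uses anchoring weights $\alpha_n$ and stepsizes $\mu_n$ in a compact subset of $(0,1/L)$, where $L$ is a Lipschitz constant. We study how closely $\mu_n$ may approach $1/L$. Under standard conditions on the other parameters, strong convergence persists if $\alpha_n=o(1-\mu_nL)$. It fails for an affine problem in $\mathbb R^4$ whenever $\{\mu_n\}$ is nondecreasing and $0\le 1-\mu_nL=O(\alpha_n)$. We then consider the predictors at $\mu_n\equiv1/L$, for a single inclusion and without inertia. Without anchoring, they converge to a solution in finite dimensions, but need not converge even weakly in infinite dimensions. With any admissible anchoring sequence, they can fail to converge for a smooth convex function on $\mathbb R^3$ with a unique minimizer.

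*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15.

*Keywords:* Monotone inclusion, proximal and contraction method, critical stepsize, pseudocontractive mapping, counterexample.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, and $f:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz. We consider the problem

$$\text{find } z\in\mathcal H \text{ such that } 0\in\mathcal A(z)+f(z),\tag{1.1}$$

and write $\Omega$ for its solution set. Given a pseudocontractive mapping $S$, one may also ask for a point of $\Gamma:=\Omega\cap\operatorname{Fix}(S)$.

Projection and contraction methods for variational inequalities go back to He [9], Solodov and Tseng [11] and Sun [12]; see also Cai, Gu and He [6]. In 2018, Zhang and Wang [15] studied the following version for (1.1), in which $\gamma\in(0,2)$:

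$$\begin{cases}u_n=J^{\mathcal A}_{\mu_n}(x_n-\mu_nf(x_n)),\\ d_n=x_n-u_n-\mu_n(f(x_n)-f(u_n)),\\ x_{n+1}=x_n-\gamma\beta_nd_n,\qquad \beta_n=\langle x_n-u_n,d_n\rangle/\|d_n\|^2.\end{cases}\tag{1.2}$$

We call $u_n$ the *predictor*, and we put $\beta_n=0$ if $d_n=0$. The method converges weakly when the stepsizes stay in a compact subset of $(0,1/L)$. For the same stepsizes, Abuchu, Ugwunnadi and Narain [1] obtained strong convergence to a point of $\Gamma$. They added inertia, a resolvent step for $S$, and an *anchoring* step, which multiplies the current point by $1-\alpha_n$.

The endpoint $\mu_n=1/L$ is different. The residual $d_n/\mu_n\in(\mathcal A+f)(u_n)$ of (1.2) still tends to zero, but it no longer controls $x_n-u_n$. In Euclidean spaces, Pethick et al. [10] allow this endpoint and show that the cluster points of the predictors are solutions. For convergence of the whole sequence they require $\limsup\mu_nL<1$. Recently, Yoon et al. [14, Theorem 3.4] bounded the residuals of the predictors at the endpoint when $\mathcal A=0$. Their bounds for the iterates exclude it.

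Method (1.2) also belongs to the frameworks of Bùi and Combettes [5] and Giselsson [8], with kernel $I-\mu_nf$. At the endpoint this kernel need not be strongly monotone. For proximal iterations with degenerate *linear self-adjoint* kernels, Bredies et al. [4] proved weak convergence under a Lipschitz condition, extending Svaiter's theorem [13] on the Douglas–Rachford method. One might therefore expect the predictors to converge weakly at the endpoint, and anchoring to make the convergence strong.

In this paper we show that both expectations are false, and we locate the limit of the strong convergence theorem of [1]. Under Assumption 3.1 below, the following hold for every $\gamma\in(0,2)$.

1. The method of [1] converges strongly if $\alpha_n=o(1-\mu_nL)$ (Theorem 3.6).
2. If $\{\mu_n\}$ is nondecreasing and $1-\mu_nL=O(\alpha_n)$, both its iterates and its predictors can stay away from $\Gamma$ (Theorem 3.7).
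3. In finite dimensions, the predictors of (1.2) converge to a solution for stepsizes up to and including $1/L$ (Theorem 3.8).
4. At $\mu_n\equiv1/L$, every admissible anchoring sequence destroys this convergence on some problem in $\mathbb R^3$ (Theorem 3.9).
5. At $\mu_n\equiv1/L$, the predictors of (1.2) need not converge weakly in infinite dimensions (Theorem 3.10).

In all three counterexamples $d_n\ne0$ for every $n$, so they do not depend on the convention for $d_n=0$.

## 2. Preliminaries

We write $P_D$ for the projection onto a nonempty closed convex set $D$, and $t_+=\max\{t,0\}$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$.

**Definition 2.1.** The *resolvent* of $\mathcal A$ is $J^{\mathcal A}_\mu=(I+\mu\mathcal A)^{-1}$, $\mu>0$. A mapping $S:\mathcal H\to\mathcal H$ is *pseudocontractive* if $I-S$ is monotone. Its resolvent is $S_\lambda=(I+\lambda(I-S))^{-1}$, $\lambda>0$.

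**Lemma 2.2.** ([2, Chapters 20, 23 and 25]) *The operator $\mathcal A+f$ is maximal monotone, and so is $I-S$ for continuous pseudocontractive $S$. If $B$ is maximal monotone, then:*

(i) *its resolvents are everywhere defined and firmly nonexpansive, and their fixed point set is the closed convex set $B^{-1}(0)$;*

(ii) *if $b_n\in B(p_n)$, $p_n\rightharpoonup p$ and $b_n\to0$, then $0\in B(p)$.*

**Lemma 2.3.** ([2, Proposition 5.7]) *Let $D$ be nonempty, closed and convex. If $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $z\in D$ and all $n$, then $\{P_Dx_n\}$ converges strongly to a point of $D$.*

## 3. Main results

**Assumption 3.1.**

(A1) $\mathcal A$ is maximal monotone, and $f$ is monotone and $L$-Lipschitz with $L>0$.

(A2) $S:\mathcal H\to\mathcal H$ is continuous and pseudocontractive, and $\Gamma\neq\emptyset$.

(A3) $\gamma\in(0,2)$, $\inf_n\mu_n>0$ and $\delta_n:=1-\mu_nL\ge0$.

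(A4) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0\le c_n=o(\alpha_n)$, and $\sigma_n,\lambda_n\in[a,1)$ for some $a>0$.

We take the auxiliary set $C$ of [1] to be $\mathcal H$, and we explicitly require continuity of $S$ and a positive lower bound for $\lambda_n$. The condition $c_n=o(\alpha_n)$ is the one used in the proofs of [1], although $c_n=o(\sigma_n)$ is printed there.

**Algorithm 3.2.** ([1]) **Initialization:** Take $x_0,x_1\in\mathcal H$ and $n=1$.

**Step 1:** Choose $\theta_n\in[0,1]$ with $\theta_n\|x_n-x_{n-1}\|\le c_n$, and put
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad \nu_n=(1-\alpha_n)w_n.$$

**Step 2:** Put
$$u_n=J^{\mathcal A}_{\mu_n}(\nu_n-\mu_nf(\nu_n)),\qquad r_n=\nu_n-u_n,\qquad d_n=r_n-\mu_n(f(\nu_n)-f(u_n)).$$

**Step 3:** With $\beta_n=\langle r_n,d_n\rangle/\|d_n\|^2$, or $\beta_n=0$ if $d_n=0$, put
$$y_n=\nu_n-\gamma\beta_nd_n,\qquad x_{n+1}=(1-\sigma_n)y_n+\sigma_nS_{\lambda_n}y_n.$$

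**Step 4:** Increase $n$ by one and repeat.

These formulas reduce to (1.2) when $\alpha_n=\theta_n=0$ and $S=I$. The first lemma covers that case too.

**Lemma 3.3.** *Assume (A1) and (A3), and let $z\in\Omega$. Then:*

(i) *$d_n/\mu_n\in(\mathcal A+f)(u_n)$, and*
$$\|d_n\|\le2\|r_n\|,\qquad\|y_n-\nu_n\|\le2\|r_n\|,\qquad\|u_n-z\|\le2\|\nu_n-z\|;$$

(ii) $\|y_n-z\|^2\le\|\nu_n-z\|^2-\gamma(2-\gamma)\max\{\tfrac14\|d_n\|^2,\ \delta_n\|r_n\|^2\}$.

*Proof.* (i) The inclusion follows from $r_n-\mu_nf(\nu_n)\in\mu_n\mathcal A(u_n)$. The estimates follow from $\mu_nL\le1$, the Cauchy–Schwarz inequality and $z=J^{\mathcal A}_{\mu_n}(z-\mu_nf(z))$.

(ii) Squaring $\|r_n-d_n\|\le\mu_nL\|r_n\|$ gives the familiar estimate (compare [14, Lemma 3.2])
$$2\langle r_n,d_n\rangle\ge\|d_n\|^2+(1-\mu_n^2L^2)\|r_n\|^2\ge\|d_n\|^2+\delta_n\|r_n\|^2.\tag{3.1}$$
If $d_n=0$, then $\delta_n\|r_n\|^2=0$ and (ii) is trivial. Otherwise (3.1) and the arithmetic–geometric mean inequality give
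$$\beta_n\|d_n\|\ge\max\{\tfrac12\|d_n\|,\sqrt{\delta_n}\|r_n\|\}.$$
By (i) and monotonicity, $\langle d_n,\nu_n-z\rangle\ge\langle d_n,r_n\rangle=\beta_n\|d_n\|^2$. Hence
$$\|y_n-z\|^2\le\|\nu_n-z\|^2-\gamma(2-\gamma)\beta_n^2\|d_n\|^2.\qquad\square$$

At the endpoint, $d_n$ can vanish while $\nu_n\ne u_n$. The next lemma shows that the predictor is then the solution nearest to $\nu_n$.

**Lemma 3.4.** *Assume (A1), and let $0<\mu\le1/L$. If $u\in\Omega$ and $\nu-u=\mu(f(\nu)-f(u))$, then $u=P_\Omega\nu$.*

*Proof.* Put $g=\mu f$ and $r=\nu-u$. Since $g$ is nonexpansive and $g(\nu)-g(u)=r$, the equality case of the triangle inequality gives
$$g(u+tr)=g(u)+tr,\qquad 0\le t\le1.$$
Let $z\in\Omega$, $h=z-u$ and $k=g(z)-g(u)$. Monotonicity of $g$ gives $\langle k,h\rangle\ge0$. Since $-f(z)\in\mathcal A(z)$ and $-f(u)\in\mathcal A(u)$, monotonicity of $\mathcal A$ gives the reverse inequality. Thus $\langle k,h\rangle=0$.

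Monotonicity of $g$ at $u+tr$ and $z$ now reads
$$0\le\langle tr-k,tr-h\rangle=t^2\|r\|^2-t\langle r,h+k\rangle.$$
Dividing by $t$ and letting $t\downarrow0$, we get $\langle r,h+k\rangle\le0$. Nonexpansiveness at $\nu$ and $z$ gives $\|r-k\|\le\|r-h\|$, so $2\langle r,h-k\rangle\le\|h\|^2$. Together these yield
$$4\langle r,z-u\rangle\le\|z-u\|^2\qquad\text{for all }z\in\Omega.$$
Since $\Omega$ is convex, we may replace $z$ by $u+s(z-u)$, divide by $s$ and let $s\downarrow0$. This gives $\langle \nu-u,z-u\rangle\le0$ for all $z\in\Omega$. $\square$

The last lemma turns prescribed sequences into a run of (1.2). It uses the classical construction of a convex function as a supremum of prescribed affine minorants.

**Lemma 3.5.** *Let $\gamma\in(0,2)$, and let $\{x_n\}$ and $\{u_n\}$ be bounded. Put $r_n=x_n-u_n$ and $h_n=x_n-x_{n+1}$. Suppose that, for some numbers $\eta_n>0$:*

(a) $\gamma\langle r_n,h_n\rangle=\|h_n\|^2>0$ *for all $n$;*

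(b) $\langle h_n,u_n-u_m\rangle\ge\eta_n$ *for $m>n$;*

(c) $\langle r_n,u_n-u_m\rangle\ge\eta_n+\eta_m$ *for $m\ne n$.*

*Then there are a closed convex set $D$ and a Lipschitz convex function $G$ such that (1.2), with $f=I-P_D$, $\mathcal A=\partial G$ and $\mu_n\equiv1$, generates these sequences. Moreover $0\ne d_n\to0$, so every weak cluster point of $\{u_n\}$ lies in $\Omega$.*

*Proof.* Let $M\ge1$ bound all $\|r_n\|$ and $\|u_n-u_m\|$. Put $d_n=\varepsilon_nh_n$ and $g_n=\varepsilon_n\eta_n$, where $\varepsilon_n\in(0,1/\gamma)$ are chosen successively so small that
$$\|d_n\|\le\min\Big\{\frac1n,\frac{\eta_n}{3M}\Big\}\quad(n\ge1),\qquad g_n+M\|d_n\|\le g_{n-1}\quad(n\ge2).$$
Define
$$D=\overline{\operatorname{conv}}\{u_m,\ u_m+d_m:m\ge1\},\qquad G(x)=\sup_n\big[g_n+\langle d_n,x-u_n\rangle\big].\tag{3.2}$$

By (a), $\langle r_n-d_n,d_n\rangle\ge0$. For $m\ne n$ and $\iota\in\{0,1\}$, (c) gives
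$$\langle r_n-d_n,\ u_n+d_n-u_m-\iota d_m\rangle\ge\eta_n+\eta_m-3M\|d_n\|-2M\|d_m\|\ge0.$$
Therefore $P_Dx_n=u_n+d_n$. Clearly $P_Du_n=u_n$.

The function $G$ is finite, convex and $1$-Lipschitz. At $x=u_m$, the terms in (3.2) with $n<m$ are nonpositive by (b). Those with $n>m$ are at most $g_{n-1}\le g_m$. So the supremum is attained at $n=m$, and $d_m\in\partial G(u_m)$.

It follows that $J_1^{\partial G}(x_n-f(x_n))=J_1^{\partial G}(u_n+d_n)=u_n$. The direction in (1.2) is $P_Dx_n-P_Du_n=d_n$, and $\gamma\beta_nd_n=h_n$ by (a). The last assertion follows from $d_n\in(\mathcal A+f)(u_n)$ and Lemma 2.2(ii). $\square$

**Theorem 3.6.** *Let Assumption 3.1 hold, with $\delta_n>0$ and $\alpha_n/\delta_n\to0$. Then the sequences $\{x_n\}$ and $\{u_n\}$ of Algorithm 3.2 converge strongly to $z=P_\Gamma0$.*

*Proof.* Put $E_n=\|r_n\|^2+\|y_n-S_{\lambda_n}y_n\|^2$ and $c=\min\{a,\gamma(2-\gamma)\}$. Convexity of $\|\cdot\|^2$, firm nonexpansiveness of $S_{\lambda_n}$ and Lemma 3.3(ii) give
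$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-a\|y_n-S_{\lambda_n}y_n\|^2\le\|\nu_n-z\|^2-c\,\delta_nE_n.\tag{3.3}$$
In particular,
$$\|x_{n+1}-z\|\le(1-\alpha_n)\|x_n-z\|+\alpha_n(\|z\|+c_n/\alpha_n),$$
so $\{x_n\}$ and $\{\nu_n\}$ are bounded. Since $\nu_n-z=(1-\alpha_n)(w_n-z)-\alpha_nz$, there is a constant $M$ with
$$\|\nu_n-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+Mc_n+2\alpha_n\langle z,z-\nu_n\rangle.\tag{3.4}$$

Fix $\varepsilon>0$. We claim that, for some constant $K$,
$$2\langle z,z-\nu_n\rangle\le\varepsilon+KE_n\qquad\text{for all }n.\tag{3.5}$$
Otherwise there are indices $n_k$ with $E_{n_k}\to0$, $2\langle z,z-\nu_{n_k}\rangle>\varepsilon$ and $\nu_{n_k}\rightharpoonup p$ for some $p$. By Lemma 3.3(i), along these indices both $u_n$ and $S_{\lambda_n}y_n$ tend weakly to $p$. Also
$$d_n/\mu_n\to0,\qquad (I-S)S_{\lambda_n}y_n=(y_n-S_{\lambda_n}y_n)/\lambda_n\to0$$
along them. Lemma 2.2(ii) gives $p\in\Gamma$. Hence $\langle z,z-p\rangle\le0$, a contradiction.

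For large $n$ we have $K\alpha_n\le c\,\delta_n$ and $Mc_n\le\varepsilon\alpha_n$. Then (3.3)–(3.5) give
$$\|x_{n+1}-z\|^2-2\varepsilon\le(1-\alpha_n)\big(\|x_n-z\|^2-2\varepsilon\big).$$
Since $\sum\alpha_n=\infty$, we obtain $\limsup\|x_n-z\|^2\le2\varepsilon$. Thus $x_n\to z$ and $\nu_n\to z$, and $u_n\to z$ by Lemma 3.3(i). $\square$

In the examples we take $L=1$, which only rescales $f$, $\mathcal A$ and $\mu_n$. By translating the problem, we may also move the anchor from $0$ to any point $x^\circ$. With $\theta_n=0$, Step 1 then reads $\nu_n=(1-\alpha_n)x_n+\alpha_nx^\circ$.

**Theorem 3.7.** *Let (A3) and (A4) hold. Suppose that $\{\mu_n\}$ is nondecreasing and $\delta_n\le\kappa\alpha_n$ for some $\kappa\ge1$. Then there are affine mappings $f,S$ on $\mathbb R^4$ satisfying (A1) and (A2), with $\mathcal A=0$ and $\Gamma=\{z\}$, and a starting point with the following property. Algorithm 3.2 with $\theta_n=0$ has $d_n\neq0$ for all $n$, and*
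$$\liminf_{n\to\infty}\|x_n-z\|>0,\qquad\liminf_{n\to\infty}\|u_n-z\|>0.$$

*Proof.* Identify $\mathbb R^4$ with $\mathbb R\times\mathbb C\times\mathbb R$, and let
$$f(\rho,\omega,p)=(\rho,i\omega,0),\qquad S(\rho,\omega,p)=(p,\omega,\rho),\qquad x^\circ=(1,0,1).$$
Then $f$ is monotone and $1$-Lipschitz, $S$ is an isometry, and $\Gamma=\{0\}$. Write $\nu_n=(\rho_n,\omega_n,p_n)$ and $t_n=\gamma\mu_n\beta_n$. Direct calculation gives
$$u_n=(\delta_n\rho_n,(1-i\mu_n)\omega_n,p_n),\qquad d_n=\mu_n(\delta_n\rho_n,(\mu_n+i)\omega_n,0),$$
$$\beta_n=\frac{\delta_n\rho_n^2+|\omega_n|^2}{\delta_n^2\rho_n^2+(1+\mu_n^2)|\omega_n|^2},\qquad y_n=\big(\rho_n',\ (1-t_n(\mu_n+i))\omega_n,\ p_n\big),\tag{3.6}$$
where $\rho_n'=(1-t_n\delta_n)\rho_n$. The factor $1-t_n(\mu_n+i)$ never vanishes, so $\omega_1\ne0$ implies $d_n\ne0$ for all $n$.

The step for $S$ keeps the middle coordinate. It replaces the first and last coordinates by
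$$\rho_n''=\rho_n'+s_n(p_n-\rho_n'),\qquad p_n''=p_n-s_n(p_n-\rho_n'),$$
where $s_n=\sigma_n\lambda_n/(1+2\lambda_n)\in[a^2/3,1/3]$.

Put $k_0=\gamma/288$, $M=2\kappa(1+1/k_0)$ and $k_1=1/(1+2M)$. Choose $n_0$ such that $\alpha_n\le k_1$, $\delta_n\le k_0$ and $M\alpha_n\le a^2/3$ for $n\ge n_0$. We show that a suitable starting point gives, for all $n\ge n_0$,
$$\min\{\rho_n,p_n\}\ge k_1+(1-k_1)\alpha_n,\qquad p_n\le2\rho_n,\qquad|\omega_n|^2\ge k_0\delta_n\rho_n^2.\tag{3.7}$$

**The starting point.** Fix the first and last coordinates of $x_1$, and let its middle coordinate tend to infinity. By induction on $n\le n_0$, we have $|\omega_n|\to\infty$ and $t_n\to\gamma\mu_n/(1+\mu_n^2)<1$. Moreover, $(\rho_n,p_n)$ tends to an invertible affine function of the two fixed coordinates. Choose them so that the limit at $n_0$ is $(1,1)$. Then (3.7) holds at $n_0$ once the middle coordinate is large enough.

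**The induction step.** Assume (3.7) for some $n\ge n_0$. By (3.6), $\beta_n\le1+1/k_0$, so $0\le t_n\delta_n\le M\alpha_n\le s_n$. Hence
$$\rho_n'\ge(1-M\alpha_n)\big(k_1+(1-k_1)\alpha_n\big)\ge k_1+\alpha_n\Big(\frac{1-k_1}2-Mk_1\Big)=k_1.$$
Thus $\rho_n'',p_n''\ge k_1$. Furthermore,
$$2\rho_n''-p_n''=(2-3s_n)\rho_n'-(1-3s_n)p_n\ge(3s_n-2t_n\delta_n)\rho_n\ge0.$$
Applying the anchoring step gives the first two parts of (3.7) at $n+1$. It also gives $\rho_{n+1}\le2\rho_n+\alpha_{n+1}\le3\rho_n$.

The denominator of $\beta_n$ is at most $3|\omega_n|^2$, and $\mu_n\ge1/2$. Therefore $t_n|\omega_n|^2\ge\gamma\delta_n\rho_n^2/6$. For $t\ge0$ and $0<\mu\le1$,
$$|1-t(\mu+i)|^2=1-2t\mu+(1+\mu^2)t^2\ge2t\big(\sqrt{1+\mu^2}-\mu\big)\ge\tfrac34t.$$
Using $\alpha_{n+1}\le1/2$ and $\delta_{n+1}\le\delta_n$, we conclude that
$$|\omega_{n+1}|^2\ge\frac{\gamma}{32}\delta_n\rho_n^2\ge k_0\delta_{n+1}\rho_{n+1}^2.$$

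This proves (3.7). The last coordinates of $u_n$ and $x_{n+1}$ are therefore at least $k_1$ for $n\ge n_0$. $\square$

We now take $S=I$ and ask whether the predictors still solve (1.1) at the endpoint.

**Theorem 3.8.** *Let $\dim\mathcal H<\infty$ and $\Omega\ne\emptyset$, and assume (A1) and (A3). Then the predictors of (1.2) converge to $z=\lim P_\Omega x_n\in\Omega$. If $\sum\delta_n=\infty$, then also $x_n\to z$.*

*Proof.* By Lemma 3.3, $\{x_n\}$ and $\{u_n\}$ are bounded, $d_n\to0$ and $\sum\delta_n\|r_n\|^2<\infty$. The limit $z$ exists by Lemma 2.3.

Let $u$ be a cluster point of $\{u_n\}$. Along a subsequence, $(u_n,x_n,\mu_n)\to(u,\nu,\mu)$ with $0<\mu\le1/L$. Since $d_n\to0$, we have $u\in\Omega$ and $\nu-u=\mu(f(\nu)-f(u))$. Lemma 3.4 gives $u=P_\Omega\nu=z$. Hence $u_n\to z$.

If $\sum\delta_n=\infty$, then $\liminf\|r_n\|=0$. The nonincreasing sequence $\|x_n-z\|$ therefore tends to zero. $\square$

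No larger constant stepsize is possible. For $\mu>1=L$, take $\mathcal A=0$ and $f(\xi,\eta)=(\xi,\eta/(2\mu))$. At $x_1=(\xi,\eta)$ we have
$$\langle r_1,d_1\rangle=\mu^2(1-\mu)\xi^2+\eta^2/8.$$
This vanishes at some $x_1\neq0$. The method then stays at $x_1$, and its predictor is not a solution.

The next theorem shows that anchoring cannot be added to Theorem 3.8. The anchor repeatedly pulls the iterate to a point where a small residual causes a long step.

**Theorem 3.9.** *Let $\gamma\in(0,2)$ and $\mu_n\equiv1/L$, and let (A4) hold. There are a convex function $F:\mathbb R^3\to\mathbb R$, with $L$-Lipschitz gradient and a unique minimizer $z$, and a starting point with the following property. Algorithm 3.2 with $f=\nabla F$, $\mathcal A=0$, $S=I$ and $\theta_n=0$ has $d_n\ne0$ for all $n$, the sequence $\{x_n\}$ does not converge, and*
$$0=\liminf_{n\to\infty}\|u_n-z\|<\limsup_{n\to\infty}\|u_n-z\|.$$

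*Proof.* Let $x^\circ=(2,0,0)$ and $b=\gamma/24$, and define
$$\psi(\xi,\eta)=\tfrac18(\xi+\eta-1)_+^2+\tfrac14(-\eta-b)_+^2,$$
$$F(\xi,\eta,\tau)=\tfrac12(\xi^2+\eta^2)-\psi(\xi,\eta)+\int_0^\tau\zeta(t)\,dt.$$
The function $\zeta$, constructed below, will be odd, nondecreasing, $1$-Lipschitz and positive on $(0,\infty)$. The function $\psi$ is $C^1$, its piecewise constant Hessian lies between $0$ and $I$, and it vanishes near the origin. So $F$ is convex, $\nabla F$ is $1$-Lipschitz, and $z=0$ is the only minimizer.

Put $N=\lceil4/(\gamma b)\rceil$, and choose $n_0$ with $3(N+1)\alpha_n\le b$ for $n\ge n_0$. Start at $x_1=(\xi_1,0,1)$, where
$$(2-\xi_1)\prod_{n\le n_0}(1-\alpha_n)\ge1.\tag{3.8}$$
A prime will denote the first two coordinates of a vector. Thus $u_n'=\nabla\psi(\nu_n')$ and $d_n'=u_n'-\nabla\psi(u_n')$.

**Construction of $\zeta$.** We define $\zeta$ together with the orbit. Suppose $\nu_n$ is known and has third coordinate $\tau_n>0$. We shall put $\zeta=\zeta_n$ on $[\tau_n-\zeta_n,\tau_n]$ for a number $\zeta_n>0$. The third coordinates of $r_n$ and $d_n$ are then both $\zeta_n$, and
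$$\beta_n=\frac{\langle r_n',d_n'\rangle+\zeta_n^2}{\|d_n'\|^2+\zeta_n^2}.$$
If $d_n'=0$, then $\beta_n=1$. Otherwise $\beta_n$ tends to $\langle r_n',d_n'\rangle/\|d_n'\|^2$ as $\zeta_n\downarrow0$, and this limit is positive by (3.1) applied in the plane.

We may therefore take $\zeta_n$ so small that
$$2\zeta_n\le\alpha_{n+1}\tau_n,\qquad\gamma\beta_n\zeta_n<\tau_n,\qquad\zeta_n<\zeta_{n-1}\ \ (n\ge2),$$
and so that, when $d_n'\neq0$,
$$x_{n+1}'=\nu_n'-\gamma_n\frac{\langle r_n',d_n'\rangle}{\|d_n'\|^2}d_n'\quad\text{for some }\gamma_n\in(\gamma/2,2).\tag{3.9}$$
Then $0<\tau_{n+1}\le(1-\alpha_{n+1})\tau_n\le\tau_n-2\zeta_n$, and $\tau_n\to0$.

Interpolate $\zeta$ linearly on each interval $[\tau_{n+1},\tau_n-\zeta_n]$. The slopes lie in $(0,1)$. Put $\zeta(0)=0$ and $\zeta=\zeta_1$ on $[\tau_1,\infty)$, and extend oddly. This function has the required properties and generates the orbit just defined, with $d_n\ne0$ for all $n$.

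**The planar motion.** Write $\nu_n'=(\xi,\eta)$. We need three cases; the last two use (3.9).

*Case I: $\xi+\eta\le1$ and $\eta\ge-b$.* Here $u_n'=d_n'=0$ and $x_{n+1}'=\nu_n'$.

*Case II: $\xi+\eta=1+\varepsilon$ with $0<\varepsilon\le1$, and $\eta\ge-b$.* Here $u_n'=d_n'=\frac\varepsilon4(1,1)$, and
$$x_{n+1}'=\nu_n'-j\,(1,1),\qquad j=\tfrac{\gamma_n}{2}\big(1+\tfrac\varepsilon2\big)\in(6b,\tfrac32).$$

*Case III: $\xi+\eta\le1$ and $\eta<-b$.* Here $u_n'=(0,\frac{\eta+b}2)$, and $d_n'$ is a negative multiple of $(0,1)$. Hence
$$x_{n+1}'=\big(\xi,\ \eta+\tfrac{\gamma_n}2(b-\eta)\big).$$
The second coordinate increases by more than $\gamma b/2$ and stays below $b$.

Let $Q=\{(\xi,\eta):\xi+\eta\le1,\ |\eta|\le b\}$, and suppose $x_n'\in Q$. This holds for $n=1$. Anchoring preserves $|\eta|\le b$ and multiplies $2-\xi-\eta$ by $1-\alpha_n$. Since $\sum\alpha_n=\infty$, Case I applies until a first index $m\ge n$ at which Case II applies, with $\varepsilon\le\alpha_m$. By (3.8), $m>n_0$. Consequently
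$$x_{m+1}'\in(-1,1-4b)\times(-2,-5b).$$

At $\nu_{m+1}'$ we have $\eta<-3b$ and $\xi+\eta<1$. So Case III applies, and $\|u_{m+1}\|>b$. From then on, each anchoring step raises $\xi$ by at most $b/(N+1)$ and moves $\eta$ towards zero. Case III does not change $\xi$, and it can occur at most $N$ times in a row. Hence $\xi\le1-3b$ and $\eta<b$ persist until $\nu_k'\in Q$ for some $k\le m+N+1$. At that index $u_k'=0$ and $x_{k+1}'\in Q$.

The cycle therefore repeats forever. Thus $\|u_n\|>b$ infinitely often, and $\|u_n\|\le\tau_n$ infinitely often. Finally, $\|x_{m+1}-\nu_m\|>6b$ for infinitely many $m$, so $\{x_n\}$ does not converge. $\square$

Finite dimension is also essential in Theorem 3.8. Slowly rotating orbits were used by Genel and Lindenstrauss [7] to disprove strong convergence. The Gaussian form of such an orbit used below appears in Bauschke and Tung [3]. We attach oscillating predictors to it in order to disprove weak convergence.

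**Theorem 3.10.** *Let $\dim\mathcal H=\infty$, $\gamma\in(0,2)$ and $\mu_n\equiv1/L$. There are a convex function $F$ with $L$-Lipschitz gradient, a Lipschitz convex function $G$, and a starting point for which (1.2), with $f=\nabla F$ and $\mathcal A=\partial G$, has the following properties:*

(i) *$\Omega\ne\emptyset$, and $d_n\ne0$ for all $n$;*

(ii) *the weak cluster points of $\{u_n\}$ form a nondegenerate segment;*

(iii) *$\{x_n\}$ converges weakly to a point outside $\Omega$.*

*Proof.* Choose orthonormal vectors $e_1,e_2$, and unit vectors $v(s)$, $s\in\mathbb R$, orthogonal to both, such that
$$\langle v(s),v(t)\rangle=\exp(-(s-t)^2),\qquad v(s)\rightharpoonup0\ \text{ as }s\to\infty.$$
One may take the normalized functions $\xi\mapsto\exp(-2(\xi-s)^2)$ in an isometric copy of $L^2(\mathbb R)$.

Put $B=72/\gamma$ and $\Delta_n=1/(n+n_0)$, with $n_0$ so large that $B\sum\Delta_n^2\le\gamma/4$. Fix $\varepsilon>0$ with $\varepsilon^2(B/2+4)\le1/8$. Let
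$$s_n=\sum_{k<n}\Delta_k,\qquad v_n=v(s_n),\qquad\vartheta_n=\varepsilon\sin s_n.$$
For numbers $\rho_n\in[2,3]$ to be chosen, define
$$x_n=e_2+\rho_nv_n,\qquad u_n=b_nv_n+(\rho_n-1)\sin\vartheta_n\,e_1,$$
where $b_n=\rho_n-(\rho_n-1)\cos\vartheta_n\in[1,1+\varepsilon^2]$. Then
$$r_n=e_2+(\rho_n-1)\hat r_n,\qquad\hat r_n=\cos\vartheta_n\,v_n-\sin\vartheta_n\,e_1.$$
We verify the hypotheses of Lemma 3.5 with $\eta_n=\Delta_n^2/16$. We use $\cos\vartheta_n\ge1/2$ and
$$\tfrac12\min\{1,t\}\le1-\exp(-t)\le t\qquad(t\ge0).$$

**Condition (a).** Let $\rho_1=3$. Given $\rho_n\in[2,3]$, put $\pi_n=(\rho_n-1)\cos\vartheta_n\in[1/2,\rho_n)$ and $\ell_n=1-\exp(-\Delta_n^2)$. If $\rho_{n+1}=\rho_n-q$, then $\gamma\langle r_n,h_n\rangle-\|h_n\|^2$ equals
$$\Phi(q)=\gamma\pi_n\big(q+(\rho_n-q)\ell_n\big)-q^2-2\rho_n(\rho_n-q)\ell_n.$$
We have $\Phi(0)<0$. At $q=B\Delta_n^2\le\gamma/4$ we have $\Phi(q)\ge\gamma q/4-18\Delta_n^2=0$.

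Choose a root $q_n\in(0,B\Delta_n^2]$, and put $\rho_{n+1}=\rho_n-q_n$. Since $B\sum\Delta_n^2<1$, all $\rho_n$ lie in $[2,3]$. Since $q_n>0$, we have $h_n\ne0$. Thus (a) holds.

**Condition (b).** First,
$$\langle h_n,v_n\rangle=q_n+\rho_{n+1}\ell_n\ge q_n+\Delta_n^2.$$
For $m>n$, put $t=s_m-s_n\ge\Delta_n$. Then
$$\langle h_n,v_m\rangle=\exp(-t^2)\big(\rho_n-\rho_{n+1}\exp(2t\Delta_n-\Delta_n^2)\big)\le q_n.$$
Since $h_n\perp e_1$, it follows that
$$\langle h_n,u_n-u_m\rangle\ge q_n+\Delta_n^2-(1+\varepsilon^2)q_n\ge(1-B\varepsilon^2)\Delta_n^2\ge\eta_n.$$

**Condition (c).** Let $m\ne n$ and $\Lambda=\min\{1,(s_n-s_m)^2\}$. Expanding the inner product gives
$$\begin{aligned}\langle\hat r_n,u_n-u_m\rangle={}&b_m\cos\vartheta_n\,(1-\langle v_n,v_m\rangle)-(\rho_n-\rho_m)(1-\cos\vartheta_n)\\&-(\rho_m-1)\big(1-\cos(\vartheta_n-\vartheta_m)\big).\end{aligned}$$
The first term is at least $\Lambda/4$. Also $|\rho_n-\rho_m|\le B\Lambda$ and $(\vartheta_n-\vartheta_m)^2\le4\varepsilon^2\Lambda$. Therefore
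$$\langle\hat r_n,u_n-u_m\rangle\ge\Big(\frac14-\frac{B\varepsilon^2}2-4\varepsilon^2\Big)\Lambda\ge\frac\Lambda8.$$
Since $\rho_n-1\ge1$ and $\Lambda\ge\max\{\Delta_n^2,\Delta_m^2\}$, (c) follows.

Lemma 3.5 now gives (i), with $D$ and $G$ as in (3.2) and $F=\frac12\operatorname{dist}(\cdot,D)^2$.

Let $\rho=\lim\rho_n$. We have $v_n\rightharpoonup0$, $s_n\to\infty$ and $s_{n+1}-s_n\to0$. Hence the weak cluster points of $\{u_n\}$ are exactly the points $te_1$ with $|t|\le(\rho-1)\sin\varepsilon$. This proves (ii), and shows that $0\in D$.

Finally, $x_n\rightharpoonup e_2$. All $u_n$ and $d_n$ are orthogonal to $e_2$. By (3.2), $G(e_2)=G(0)$ and $F(e_2)\ge1/2>F(0)$. So $e_2$ does not minimize $F+G$, which proves (iii). $\square$

## 4. Application

**4.1. Application to convex minimization.** Let $F:\mathcal H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $G$ be proper, convex and lower semicontinuous. The problem
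$$\min_{x\in\mathcal H}\ F(x)+G(x)\tag{4.1}$$
is (1.1) with $f=\nabla F$ and $\mathcal A=\partial G$. Here $1/L$ is the usual stepsize of the proximal gradient method, which converges weakly for every constant stepsize in $(0,2/L)$ when a minimizer exists [2]. Theorems 3.9 and 3.10 concern problems of the form (4.1), so the contraction step behaves differently even in this setting.

**Corollary 4.1.** *Let $\dim\mathcal H\ge3$, $\gamma\in(0,2)$, $\mu_n\equiv1/L$, $\theta_n\equiv0$ and $S=I$. Suppose that either $\alpha_n\equiv0$ or (A4) holds. The following are equivalent:*

(i) *the predictors of Algorithm 3.2 converge weakly for every solvable problem (4.1) and every starting point;*

(ii) *$\alpha_n\equiv0$ and $\dim\mathcal H<\infty$.*

*Proof.* Theorem 3.8 shows that (ii) implies (i). If $\alpha_n\equiv0$ and $\dim\mathcal H=\infty$, then (i) fails by Theorem 3.10. If (A4) holds, place the example of Theorem 3.9 in a three-dimensional subspace, and compose $F$ with the projection onto that subspace. $\square$

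**Remark 4.2.** Our results relate to earlier work as follows.

(i) Theorem 3.6 replaces the condition $\sup\mu_n<1/L$ of [1, Theorem 3.7] by $\alpha_n=o(\delta_n)$. The estimate [1, (3.8)], used in the same proof, would require $\alpha_n=o(\delta_n^2)$.

(ii) Suppose that $\{\mu_n\}$ is nondecreasing and that $\delta_n/\alpha_n$ has a limit in $[0,\infty]$. By Theorems 3.6 and 3.7, Assumption 3.1 guarantees convergence to a point of $\Gamma$ exactly when this limit is infinite. For $\alpha_n=(n+1)^{-p}$ and $\mu_nL=1-(n+1)^{-q}$, with $0<p\le1$ and $q>0$, the condition is $q<p$.

(iii) For monotone problems, Theorem 3.8 strengthens the endpoint conclusions of [10, 14] to convergence of the whole predictor sequence.

(iv) The weak convergence theorem [5, Theorem 4.2] uses a hypothesis that forces $x_n-u_n\rightharpoonup0$. Theorem 3.10 shows that without it even the predictors may fail to converge weakly. This happens although the kernel is a metric projection, in contrast with the linear kernels of [4].

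## 5. Conclusion

Under Assumption 3.1, the stepsizes of the method in [1] may tend to $1/L$ provided that $\alpha_n=o(1-\mu_nL)$. For nondecreasing stepsizes, a gap of order $\alpha_n$ is not enough. At the stepsize $1/L$, the predictors of the unanchored method converge in finite dimensions. This guarantee is lost on passing to infinite dimensions or on adding the anchor, even for convex minimization.
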